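# How much the noise model matters: Sharp performance gaps in learned regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banert, Brauer, Lorenz and Tondji showed that learned Tikhonov, quadratic and Lavrentiev regularization can be suboptimal when the data fidelity ignores the noise covariance. We determine the size of this gap, for these methods and for arbitrary regularizers. We characterize the optimal Tikhonov regularizer, which was left open, and find the exact joint range of the three gaps in terms of the condition number of the noise covariance. For Gaussian signals and noise, no regularizer improves on the quadratic ones. Our main result concerns Gaussian noise and arbitrary signal distributions. For every forward operator and noise covariance we compute a threshold $c_*$. If $c>c_*$, the best regularizer attains, up to a factor independent of the signal distribution, the Bayes risk for $c$ times the noise covariance. If $c<c_*$, no such factor exists.

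## 1 Introduction

We study the recovery of a random signal $x^\dagger\in\mathbb R^n$ from $y=Ax^\dagger+\varepsilon\in\mathbb R^m$, where the noise $\varepsilon$ has covariance $\Sigma$. A common supervised approach keeps the least squares fidelity fixed and trains only a regularizer $J$:

$$
\operatorname*{minimize}_{J}\ \mathbb E\|\hat x(y)-x^\dagger\|^2\quad\text{s.t.}\quad \hat x(y)\in\operatorname*{argmin}_x\ \tfrac12\|Ax-y\|^2+J(x).\tag{1}
$$

The question is how much accuracy is lost because the fidelity is not weighted by $\Sigma^{-1}$.

Banert, Brauer, Lorenz and Tondji [1] examined three families of affine methods. They computed the best Lavrentiev regularizer and, under an invertibility hypothesis, derived a formula for the best quadratic one [1, Theorems 5.1 and 5.3]. They proved that the former is an optimal affine method exactly when $\Sigma$ leaves $\ker A^T$ invariant [1, Theorem 6.1]. They left open what the optimal Tikhonov regularizer is, whether their hypothesis always holds, and what governs the size of the gaps.

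We answer these questions and then drop the restriction to affine methods. Let $\kappa$ be the condition number of $\Sigma$.

- The risks of Lavrentiev, quadratic and Tikhonov regularization, divided by the best affine risk, satisfy $1\le t_1\le t_2\le t_3\le(\kappa+1)^2/(4\kappa)$. Every such triple can be approximated (Theorem 4.3).
- For Gaussian signals and noise, the gaps of [1] persist unchanged when arbitrary convex, or arbitrary nonconvex, regularizers are allowed (Theorem 5.1).
- For Gaussian noise and arbitrary signals, the missing weight costs an explicit factor $c_*(A,\Sigma)$ in noise variance (Theorem 5.3, our main result). For every surjective $A$, this factor is $4\kappa^2/(\kappa+1)^2$ if $\kappa\le1+\sqrt2$, and $(\kappa+1)^2/(2\kappa+1)$ otherwise.

### 1.1 State of the art

For affine methods, Alberti et al. [2] showed that Tikhonov regularization with the correct noise weight is optimal. Tsukuda and Kurata [15] and Mukasa [11] characterized when weighted and unweighted ridge or Bayes linear estimators coincide. Like the criterion in [1], these results are exact, but they decide whether a gap exists and not how large it can be. For unregularized least squares, sharp efficiency bounds of Kantorovich type are classical; see Bloomfield and Watson [3]. The upper bound in Theorem 4.3 is a regularized version of that idea.

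For general regularizers, Gribonval [5] and Gribonval and Machart [6] showed that the posterior mean under Gaussian noise solves a correctly weighted penalized least squares problem. Gribonval and Nikolova described proximal maps of nonconvex penalties by convex potentials [7], and studied the noise models for which the posterior mean is such a map [8]. These results cover all priors, but they concern exact representation. They do not give the best attainable risk when representation fails.

Lower bounds on the risk are known under other restrictions. Celentano and Montanari [4] and Tan, Yang and Rush [14] treat convex penalties with random designs, and Liu [10] treats one regularizer shared between two noise levels. Our way of measuring the loss, by an equivalent increase in noise, is borrowed from communication theory, where Euclidean decoding under a different noise law is a classical topic [9].

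Section 2 fixes the setting and Section 3 provides the baseline. Section 4 treats the affine methods and Section 5 arbitrary regularizers. Section 6 evaluates the threshold, and Section 7 concludes.

### 1.2 Notation

We write $\preceq$ for the order of symmetric matrices and $\|x\|_P^2=\langle x,Px\rangle$. The open Euclidean ball with center $p$ and radius $r$ is $U(p,r)$, and $\varphi^*$ is the convex conjugate of $\varphi$. The letter $C$ denotes a positive constant that may change from line to line.

## 2 Problem setup

The signal $x^\dagger$ has law $\nu$, mean $\mu$ and finite covariance $S$. The noise is centered, uncorrelated with $x^\dagger$, and has covariance $\Sigma\succ0$. By *Gaussian noise* we mean that $\varepsilon\sim\mathcal N(0,\Sigma)$ is independent of $x^\dagger$. As in [1, Section 5], $A$ is injective. Remark 5.4 removes this assumption from the main result. We put

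$$
G=A^TA,\qquad V=A^T\Sigma A,\qquad T=A^T\Sigma^{-1}A,\qquad B=GSG+V,
$$

and $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$, $K=(\kappa+1)^2/(4\kappa)$.

We compare the following methods.

- **Tikhonov regularization:** $J(x)=\frac12\|R(x-x_0)\|^2$ in (1).
- **Quadratic regularization:** $J(x)=\frac12\langle x-x_0,M(x-x_0)\rangle$ with $M$ symmetric and $G+M\succ0$. This condition says that the lower level problem is solvable for every $y$.
- **Lavrentiev regularization:** $\hat x=(G+M)^{-1}(A^Ty+Mx_0)$, for any $M$ with $G+M$ invertible.
- **Arbitrary regularization:** any *admissible* $J$, that is, any $J:\mathbb R^n\to\mathbb R\cup\{\infty\}$, not identically $\infty$, for which the lower level problem is solvable for every $y$.
- **Convex regularization:** any convex admissible $J$.

The infima of the risk $\mathbb E\|\hat x-x^\dagger\|^2$ over these classes are $\mathcal R_{\rm Tikh}$, $\mathcal R_{\rm Quad}$, $\mathcal R_{\rm Lav}$, $\mathcal R_{\rm Reg}$ and $\mathcal R_{\rm Conv}$. The infima over all affine and over all measurable maps of $y$ are $\mathcal R_{\rm Aff}$ and $\mathcal R_{\rm Bayes}$. We use $\mathcal R_{\rm Reg}$, $\mathcal R_{\rm Conv}$ and $\mathcal R_{\rm Bayes}$ only for Gaussian noise. In that case the lower level minimizer is almost surely unique by Lemma 3.1. An argument, as in $\mathcal R_{\rm Bayes}(c\Sigma)$, specifies the noise covariance while $A$ and $\nu$ stay fixed.

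## 3 Variational methods and the Bayes estimator

The first lemma is standard convex analysis; compare [7, 12].

**Lemma 3.1 (Variational reconstruction maps).** *Write $q=A^Ty$.*

*(a) For admissible $J$ there is a convex $\varphi:\mathbb R^n\to\mathbb R$ such that every lower level minimizer lies in $\partial\varphi(q)$. Hence the minimizer equals $\nabla\varphi(q)$ for almost every $q$. If $x_0,\dots,x_L$ are minimizers for $q_0,\dots,q_L$, and $x_{L+1}=x_0$, then*

$$
\sum_{j=0}^L\langle q_j,x_{j+1}-x_j\rangle\le0.\tag{2}
$$

*If $J$ is convex, then also $\langle x_1-x_0,q_1-q_0\rangle\ge\|x_1-x_0\|_G^2$.*

*(b) For convex $\varphi:\mathbb R^n\to\mathbb R$, the regularizer $J=\varphi^*-\frac12\|\cdot\|_G^2$ is admissible, and its set of minimizers is $\partial\varphi(q)$.*

*Proof.* Up to a constant, the objective is $F(x)-\langle q,x\rangle$ with $F=J+\frac12\|\cdot\|_G^2$. Since $A^T$ is onto, $\varphi=F^*$ is finite. A minimizer $x$ for $q$ satisfies

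$$
\varphi(q')\ge\langle q',x\rangle-F(x)=\varphi(q)+\langle q'-q,x\rangle,
$$

and finite convex functions are differentiable almost everywhere.

Summing $\langle q_j,x_{j+1}-x_j\rangle\le F(x_{j+1})-F(x_j)$ gives (2). For convex $J$, strong convexity of $F$ lets us subtract $\frac12\|x_{j+1}-x_j\|_G^2$ on the right. Taking $L=1$ gives the last claim of (a). Part (b) is the equality case of the Fenchel–Young inequality. ∎

The first assertion of the next lemma goes back to [5, 6].

**Lemma 3.2 (Baseline).** *For Gaussian noise, the fidelity $\frac12\|Ax-y\|^2_{\Sigma^{-1}}$ with a suitable regularizer attains $\mathcal R_{\rm Bayes}(\Sigma)$. Without the weight,*

$$
\mathcal R_{\rm Reg}(\Sigma)\le\mathcal R_{\rm Bayes}(\kappa\Sigma).
$$

*Proof.* The posterior mean is the gradient, at $A^T\Sigma^{-1}y$, of the smooth convex function

$$
q\mapsto\log\int\exp\big(\langle q,x\rangle-\tfrac12\|x\|_T^2\big)\,d\nu(x).
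$$

Lemma 3.1(b), applied to $\Sigma^{-1/2}A$ and $\Sigma^{-1/2}y$, gives the first assertion.

Let $\sigma^2=\lambda_{\max}(\Sigma)$ and take an independent $\varepsilon'\sim\mathcal N(0,\sigma^2I-\Sigma)$. The noise in $y+\varepsilon'$ is white. Hence $\mathbb E(x^\dagger\mid y+\varepsilon')=\nabla\varphi_0(A^T(y+\varepsilon'))$ with a smooth convex $\varphi_0\le\frac12\|\cdot\|^2_{G^{-1}}$. In particular, $\nabla\varphi_0$ grows at most linearly.

So $\varphi(q)=\mathbb E\varphi_0(q+A^T\varepsilon')$ is finite and convex, and can be differentiated under the expectation. By Jensen's inequality, $\nabla\varphi(A^Ty)$ has risk at most $\mathcal R_{\rm Bayes}(\sigma^2I)$. By Lemma 3.1(b), this map comes from an admissible regularizer. Finally, $\sigma^2I\preceq\kappa\Sigma$, and adding independent noise cannot reduce the Bayes risk. ∎

## 4 Learning quadratic regularizers without a noise model

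In this section $S\succ0$, and only second moments matter. We use the classical formula $\mathcal R_{\rm Aff}=\operatorname{tr}(S^{-1}+T)^{-1}$. For $N\in\mathbb R^{n\times n}$, the map $\hat x_N(y)=\mu+NA^T(y-A\mu)$ has risk

$$
\begin{aligned}
f(N)&=\operatorname{tr}\big((NG-I)S(NG-I)^T\big)+\operatorname{tr}(NVN^T)\\
&=f(N_{\rm Lav})+\|(N-N_{\rm Lav})B^{1/2}\|_{\rm Fro}^2,\qquad N_{\rm Lav}=SGB^{-1}.
\end{aligned}\tag{3}
$$

**Theorem 4.1 (Optimal Tikhonov and quadratic regularization).** *We have*

$$
\mathcal R_{\rm Lav}=f(N_{\rm Lav}),\qquad \mathcal R_{\rm Quad}=\min_{N\succeq0}f(N),\qquad \mathcal R_{\rm Tikh}=\min_{0\preceq N\preceq G^{-1}}f(N).
$$

*The minimizers $N_{\rm Quad}$ and $N_{\rm Tikh}$ are unique. The matrix $N_{\rm Tikh}$ is the only feasible $N$ for which there are $\Lambda_0,\Lambda_1\succeq0$ with*

$$
NB+BN=GS+SG+\Lambda_0-\Lambda_1,\qquad \Lambda_0N=0,\qquad\Lambda_1(G^{-1}-N)=0.\tag{4}
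$$

*The same holds for $N_{\rm Quad}$ with $\Lambda_1=0$.*

*An optimal Tikhonov matrix $R$ exists if and only if $N_{\rm Tikh}$ is invertible. The optimal matrices are then exactly those with $R^TR=N_{\rm Tikh}^{-1}-G$, and $x_0=\mu$ is an optimal offset. Likewise, an optimal quadratic $M$ exists if and only if $N_{\rm Quad}$ is invertible, and then $M=N_{\rm Quad}^{-1}-G$.*

*Proof.* Each method has linear part $NA^T$ with $N=(G+M)^{-1}$, where $M=R^TR$ in the Tikhonov case. The offset $x_0=\mu$ makes the mean error vanish, so it is optimal, and it yields $\hat x_N$.

In the three methods, $N$ ranges over the invertible matrices, over $N\succ0$, and over $0\prec N\preceq G^{-1}$, respectively. By continuity we may pass to the closures, which are convex. By (3), $f$ is strictly convex and coercive, so it has exactly one minimizer on each closure. The original infimum is attained exactly when that minimizer is invertible.

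On symmetric matrices, the gradient of $f$ is $NB+BN-GS-SG$. Thus (4) are the Karush–Kuhn–Tucker conditions. They are necessary and sufficient because $G^{-1}/2$ is strictly feasible. ∎

**Remark 4.2.** With $\Lambda_0=\Lambda_1=0$, (4) is the Lyapunov equation of [1, Theorem 5.3]. Its solution need not be invertible. Take

$$
A=\operatorname{diag}(1,2),\qquad S=\begin{pmatrix}1&s\\s&1\end{pmatrix},\qquad \Sigma=bG^{-1}-ASA^T,
$$

with $b$ so large that $\Sigma\succ0$. Then $B=bI$ and the solution is $\frac1{2b}\begin{pmatrix}2&5s\\5s&8\end{pmatrix}$. It is singular for $s=4/5$. For $4/5<s<1$ it is indefinite, and the associated lower level problem is unbounded below. So the invertibility hypothesis in that theorem has to be strengthened to positive definiteness.

Every $N\succeq0$, singular or not, comes from an admissible regularizer. With the pseudoinverse $N^+$, let

$$
J_N(x)=\tfrac12\langle x-\mu,(N^+-G)(x-\mu)\rangle\quad\text{on }\mu+\operatorname{ran}N,
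$$

and $J_N=\infty$ elsewhere. The lower level minimizer is $\hat x_N$. Since $J_N(\mu+Np)=\frac12\langle p,(N-NGN)p\rangle$, this regularizer is convex exactly when $N\preceq G^{-1}$.

**Theorem 4.3 (Exact range of the gaps).** *We always have*

$$
\mathcal R_{\rm Tikh}(\Sigma)\le\mathcal R_{\rm Aff}(K\Sigma)\le K\,\mathcal R_{\rm Aff}(\Sigma).\tag{5}
$$

*Consider all problems whose noise covariance has condition number at most $\kappa$. The closure of the set of triples $(\mathcal R_{\rm Lav},\mathcal R_{\rm Quad},\mathcal R_{\rm Tikh})/\mathcal R_{\rm Aff}$ is*

$$
\{(t_1,t_2,t_3):1\le t_1\le t_2\le t_3\le K\}.
$$

*Proof.* Put $\rho=(\kappa-1)/(\kappa+1)$, so that $1-\rho^2=1/K$, and $\beta=2/(\lambda_{\min}(\Sigma)+\lambda_{\max}(\Sigma))$. Then $(I-\beta\Sigma)^2\preceq\rho^2I$, which is equivalent to $2\beta I-\beta^2\Sigma\succeq\Sigma^{-1}/K$.

Choose $R^TR=S^{-1}/\beta$ and $x_0=\mu$. The error covariance is $P^{-1}EP^{-1}$, where $P=S^{-1}+\beta G$ and $E=S^{-1}+\beta^2V$. From $(P-E)E^{-1}(P-E)\succeq0$ we get

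$$
PE^{-1}P\succeq2P-E\succeq S^{-1}+T/K\succeq(S^{-1}+T)/K.
$$

Inverting and taking traces proves (5). Hence all triples lie in the stated simplex.

We next approximate its four vertices. Any problem with $m=n=1$ and $\Sigma=1$ gives $(1,1,1)$. For the other vertices let $\Sigma=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$, $\mu=0$ and $t\to\infty$. Note that $(\Sigma^{-1})_{11}=K$.

*The vertex $(K,K,K)$.* Take $n=1$, $A=e_1$ and $S=t$. Then $\mathcal R_{\rm Aff}\to1/K$ and $\mathcal R_{\rm Lav}=t/(t+1)\to1$. By (5), the other two risks also tend to $1$.

*The vertex $(1,K,K)$.* Take $A=I$ and $S=\operatorname{diag}(t,1/t)$. Since $A$ is invertible, $\mathcal R_{\rm Lav}=\mathcal R_{\rm Aff}\to1/K$. For symmetric $N$,

$$
f(N)\ge t\|Ne_1-e_1\|^2+\|Ne_1\|_\Sigma^2.
$$

The optimal risks are bounded by (5), so $N_{\rm Quad}e_1\to e_1$ and $\liminf\mathcal R_{\rm Quad}\ge1$. By (5), both $\mathcal R_{\rm Quad}$ and $\mathcal R_{\rm Tikh}$ tend to $1$.

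*The vertex $(1,1,K)$.* Take $A=\operatorname{diag}(1,t)$ and $S=\operatorname{diag}(t,t^{-3})$. Write $H=ANA^T$, so that $\hat x_N=A^{-1}Hy$. The choice $H=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix}\succ0$ gives

$$
\mathcal R_{\rm Quad}\le1-\rho^2+\frac{\rho^2}t+\frac{1-\rho^2+\rho^2t}{t^2}\longrightarrow\frac1K.
$$

The Tikhonov constraint is $0\preceq H\preceq I$. So $h=He_1$ has $\|h\|\le1$, and the first coordinate alone contributes at least $t(h_1-1)^2+\|h\|_\Sigma^2$ to the risk. At the optimum, boundedness of the risk forces $h\to e_1$. Hence $\liminf\mathcal R_{\rm Tikh}\ge1$. All terms of

$$
\mathcal R_{\rm Tikh}\le K\mathcal R_{\rm Aff}\le K\mathcal R_{\rm Lav}\le K\mathcal R_{\rm Quad}
$$

therefore tend to $1$.

Finally, replacing $(A,S)$ by $(A/\tau,\tau^2S)$ multiplies all four risks by $\tau^2$. The risks also add under block diagonal sums of problems, because deleting the off-diagonal blocks of $N$ preserves the constraints and does not increase $f$. A sum of our four examples has noise spectrum in $[1-\rho,1+\rho]$. Rescaled sums therefore approximate every convex combination of the vertices. ∎

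## 5 Learning arbitrary regularizers without a noise model

From now on the noise is Gaussian. We first show that the gaps of Section 4 are not caused by the restriction to quadratic functions.

**Theorem 5.1 (Optimal regularizers for Gaussian signals).** *If $x^\dagger\sim\mathcal N(\mu,S)$ with $S\succ0$, then*

$$
\mathcal R_{\rm Reg}=\mathcal R_{\rm Quad}\qquad\text{and}\qquad\mathcal R_{\rm Conv}=\mathcal R_{\rm Tikh}.
$$

*Proof.* The regularizers $J_N$ of Remark 4.2 give "$\le$" in both cases.

Conversely, let $J$ be admissible with finite risk. Write its reconstruction as $g(q)$, where $q=A^T(y-A\mu)\sim\mathcal N(0,B)$, and put $N=\mathbb E[g(q)q^T]B^{-1}$. The residual $e=g(q)-\mathbb Eg(q)-Nq$ is orthogonal in $L^2$ to all affine functions of $q$. Since $\mathbb E(x^\dagger\mid q)$ is affine, $e$ is also orthogonal to $x^\dagger$. Thus

$$
\mathbb E\|g(q)-x^\dagger\|^2=\mathbb E\|e\|^2+\|\mathbb Eg(q)-\mu\|^2+f(N)\ge f(N).
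$$

It remains to show that $N$ is feasible in Theorem 4.1. The map $\bar g(p)=\mathbb Eg(q+p)$ is smooth because $g(q)\in L^2$. Differentiating the Gaussian density, as in Stein's identity [13], gives $D\bar g(0)=N$.

Averaging (2) shows that $\bar g$ is cyclically monotone. By Rockafellar's theorem [12, Theorem 24.8], a cyclically monotone map is contained in the subdifferential of a convex function. Being continuous and defined everywhere, $\bar g$ is the gradient of that function. So $N$ is symmetric and $N\succeq0$.

If $J$ is convex, Lemma 3.1(a) and Jensen's inequality give $\langle\bar g(p)-\bar g(0),p\rangle\ge\|\bar g(p)-\bar g(0)\|_G^2$. Letting $p\to0$ yields $N\succeq NGN$, and hence $N\preceq G^{-1}$. ∎

For general signals we need a geometric description of the distributions with small Bayes risk. The next lemma says that they concentrate near the centers of large disjoint balls.

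**Lemma 5.2 (Clustering).** *Let $z\sim\mathcal N(0,I_n)$ be independent of $x^\dagger$, and suppose that $\eta=\mathbb E\|\mathbb E(x^\dagger\mid x^\dagger+z)-x^\dagger\|^2>0$. Then there are a closed set $D\subset\mathbb R^n$, a continuous function $r:D\to[0,\infty)$ and a measurable map $a:\mathbb R^n\to D$ such that*

$$
\|x-x'\|\ge r(x)+r(x')\quad\text{for all distinct }x,x'\in D,\tag{6}
$$

$$
\mathbb E\|x^\dagger-a(x^\dagger)\|^2+\mathbb E\exp\Big(-\tfrac12\big(r(a(x^\dagger))+3\big)^2\Big)\le C\eta.\tag{7}
$$

*The constant $C$ depends only on $n$.*

*Proof.* *Step 1: localizing the Bayes error.* Let $g(u)=\mathbb E(x^\dagger\mid x^\dagger+z=u)$, let $\gamma$ be the density of $z$, and put

$$
e(u)=\int\|g(u)-x\|^2\gamma(u-x)\,d\nu(x),\qquad\text{so that}\quad\int e(u)\,du=\eta.
$$

Partition $\mathbb R^n$ into a grid of cubes of diameter $1$. Let $Q_i$ be the cubes with $\pi_i=\nu(Q_i)>0$, and define

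$$
x_i=\frac1{\pi_i}\int_{Q_i}x\,d\nu,\qquad v_i=\int_{Q_i}\|x-x_i\|^2d\nu,\qquad h_i=\int e(u)\exp(-\|u-x_i\|)\,du>0.
$$

Each $x_i$ lies in the closure of $Q_i$. So $\sum_i\exp(-\|u-x_i\|)\le C$ for all $u$, and $\sum_ih_i\le C\eta$.

Fix $p\in\mathbb R^n$ and put $t=\|p-x_i\|$. For $u\in U(p,1)$ and $x\in Q_i$ we have $\|u-x\|\le t+2$ and $\|u-x_i\|\le t+1$. Also $\frac12(t+2)^2+t+1\le\frac12(t+3)^2$, and

$$
\int_{Q_i}\|g(u)-x\|^2d\nu(x)=v_i+\pi_i\|g(u)-x_i\|^2.
$$

Let $b(p)$ be the average of $g$ over $U(p,1)$. Restrict the integrals defining $h_i$ to $U(p,1)\times Q_i$ and apply Jensen's inequality. With a constant $C_0$ depending only on $n$, this gives

$$
v_i+\pi_i\|b(p)-x_i\|^2\le C_0h_i\exp\big(\tfrac12(t+3)^2\big).
$$

Put $\omega_i=C_0h_i/\pi_i$. Taking $p=x_i$ to bound $v_i$, we obtain

$$
\sum_iv_i+\sum_i\pi_i\omega_i\le C\eta,\tag{8}
$$

$$
\|b(p)-x_i\|^2\le\omega_i\exp\big(\tfrac12(\|p-x_i\|+3)^2\big)\quad\text{for all }p\text{ and }i.\tag{9}
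$$

*Step 2: choosing the balls.* Call $i$ *heavy* if $\omega_i\le\frac14\exp(-8)$. For heavy $i$, define $r_i\ge1$ by

$$
\omega_i\exp\big(\tfrac12(r_i+3)^2\big)=\tfrac14,
$$

and let $U_i=U(x_i,r_i)$. By (9), $\|b(p)-x_i\|<\frac12$ for $p\in U_i$. So if $U_i$ and $U_j$ intersect, then $\|x_i-x_j\|<1$. Conversely, they intersect whenever $\|x_i-x_j\|<2$.

Intersection is therefore an equivalence relation on the heavy indices, and its classes are finite. In each class choose a representative $k$ with smallest $\omega_k$. The balls of the representatives are pairwise disjoint. With $k$ running over the representatives, set

$$
D=\mathbb R^n\setminus\bigcup_k\big(U_k\setminus\{x_k\}\big),\qquad r(x_k)=r_k,\qquad r=0\ \text{ elsewhere on }D.
$$

Then $D$ is closed and (6) holds. The function $r$ is continuous: points with $r>0$ are isolated in $D$, and $r(x')\le\|x'-x\|$ whenever $r(x)=0$.

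On $Q_i$, let $a=x_k$ if $x_i\in U_k$ for a representative $k$, and let $a=x_i$ otherwise. Denote this value by $a_i$. On the remaining $\nu$-null set, let $a$ be any fixed point of $D$.

*Step 3: the estimate.* By (8), it suffices to show

$$
\|x_i-a_i\|^2+\exp\big(-\tfrac12(r(a_i)+3)^2\big)\le C\omega_i.\tag{10}
$$

By (9), we always have $\|b(x_i)-x_i\|^2\le C\omega_i$.

Suppose that $i$ is not heavy, so that $1\le C\omega_i$. Either $a_i=x_i$, or $x_i\in U_k$ and then $\|b(x_i)-a_i\|<\frac12$. In both cases (10) follows.

Suppose that $i$ is heavy, with representative $k$. Then $\|x_i-x_k\|<1\le r_k$, so $a_i=x_k$. By (9), $\|b(x_i)-x_k\|^2\le\exp(8)\,\omega_k$. The exponential in (10) equals $4\omega_k$. Since $\omega_k\le\omega_i$, (10) follows again. ∎

We can now define the threshold. With $v$ ranging over $\operatorname{ran}A\setminus\{0\}$, let

$$
\lambda=\min_v\frac{\|v\|^2}{\langle v,\Sigma^{-1}v\rangle},\qquad
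c_*(A,\Sigma)=\max_v\frac{4\,\langle v,\Sigma v\rangle\,\langle v,\Sigma^{-1}v\rangle}{\big(\|v\|^2+\lambda\langle v,\Sigma^{-1}v\rangle\big)^2}.\tag{11}
$$

**Theorem 5.3 (Sharp threshold for arbitrary regularizers).** *Let the noise be Gaussian and let $c>0$.*

*(a) If $c>c_*(A,\Sigma)$, there is a constant $C=C(A,\Sigma,c)$ such that, for every signal distribution,*

$$
\mathcal R_{\rm Reg}(\Sigma)\le C\,\mathcal R_{\rm Bayes}(c\Sigma).
$$

*(b) If $c<c_*(A,\Sigma)$, there is a sequence of finitely supported signal distributions along which*

$$
\mathcal R_{\rm Reg}(\Sigma)/\mathcal R_{\rm Bayes}(c\Sigma)\to\infty.
$$

*Proof.* Change the signal coordinates by $x\mapsto(T/c)^{1/2}x$. This preserves $\operatorname{ran}A$ and admissibility, and it changes risks only by factors bounded above and below in terms of $A,\Sigma,c$. So we may assume $T=cI$.

For noise covariance $c\Sigma$, the sufficient statistic $T^{-1}A^T\Sigma^{-1}y$ now has the form $x^\dagger+z$ with $z\sim\mathcal N(0,I_n)$. Hence $\mathcal R_{\rm Bayes}(c\Sigma)$ is the number $\eta$ of Lemma 5.2. With $\alpha_0=\lambda_{\min}(G)=c\lambda$, definition (11) becomes

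$$
\sqrt{\frac{c_*}{c}}=\max_{\|d\|=1}\frac{2\|d\|_V}{\|d\|_G^2+\alpha_0}.\tag{12}
$$

*Proof of (a).* If $\eta=0$, then $x^\dagger$ is almost surely constant, because the posterior and the prior have the same null sets. The regularizer that is finite only at this constant has risk zero. So assume $\eta>0$, and take $D,r,a$ from Lemma 5.2.

By (12) and compactness, there are $s>1$ and $0<\alpha<\alpha_0$ with

$$
2s\|d\|\,\|d\|_V<\|d\|_G^2+\alpha\|d\|^2\quad\text{for all }d\ne0.\tag{13}
$$

Define

$$
J(x)=-\tfrac\alpha2\,r(x)^2\ \text{ for }x\in D,\qquad J(x)=\infty\ \text{ otherwise}.
$$

Fix $y\in\mathbb R^m$ and $p\in D$, and put $\xi=A^Ty-Gp$. For $d\neq0$ with $p+d\in D$, let $\Phi(d)$ be twice the increase of the lower level objective from $p$ to $p+d$. By (6), $0\le r(p+d)\le\|d\|-r(p)$. Therefore

$$
\begin{aligned}
\Phi(d)&=\|d\|_G^2-2\langle\xi,d\rangle+\alpha r(p)^2-\alpha r(p+d)^2\\
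&\ge\|d\|_G^2-\alpha\|d\|^2+2\alpha r(p)\|d\|-2\langle\xi,d\rangle.
\end{aligned}\tag{14}
$$

In particular, $\Phi(d)\ge(\alpha_0-\alpha)\|d\|^2-2\|\xi\|\|d\|$. The objective is thus coercive and continuous on the closed set $D$. So $J$ is admissible, and every minimizer satisfies

$$
\|\hat x-p\|\le C\|\xi\|_{V^{-1}}.\tag{15}
$$

Suppose now that $\|\xi\|_{V^{-1}}\le s\,r(p)$, and put $t=r(p)/\|d\|\in[0,1]$. Then $\langle\xi,d\rangle\le st\|d\|\|d\|_V$, and (14) and (13) give

$$
\Phi(d)\ge(1-t)\big(\|d\|_G^2-\alpha\|d\|^2\big)+t\big(\|d\|_G^2+\alpha\|d\|^2-2s\|d\|\|d\|_V\big)>0.
$$

We have shown that

$$
\|\xi\|_{V^{-1}}\le s\,r(p)\quad\Longrightarrow\quad\hat x=p.\tag{16}
$$

Apply this with $y=Ax^\dagger+\varepsilon$ and $p=a(x^\dagger)$. Then $\|\xi\|_{V^{-1}}\le\chi+\delta$, where

$$
\chi=\|A^T\varepsilon\|_{V^{-1}},\qquad\delta=\|G(x^\dagger-p)\|_{V^{-1}}\le C\|x^\dagger-p\|.
$$

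The variable $\chi$ is independent of $x^\dagger$ and has the law of $\|z\|$.

Fix $s'\in(1,s)$. If $\delta\ge(s/s'-1)\chi$, then (15) gives $\|\hat x-p\|\le C\delta$. Otherwise $\chi+\delta<(s/s')\chi$. Then (15) gives $\|\hat x-p\|\le C\chi$, and (16) gives $\hat x=p$ unless $\chi>s'r(p)$. In all cases,

$$
\|\hat x-x^\dagger\|^2\le C\|x^\dagger-p\|^2+C\chi^2\,\mathbf 1\{\chi>s'r(p)\}.\tag{17}
$$

Choose $\theta<1$ with $\theta s'^2>1$. For every $\tau\ge0$,

$$
\mathbb E\big[\chi^2\mathbf 1\{\chi>s'\tau\}\big]\le\exp\big(-\tfrac12\theta s'^2\tau^2\big)\,\mathbb E\big[\chi^2\exp(\theta\chi^2/2)\big]\le C\exp\big(-\tfrac12(\tau+3)^2\big).
$$

Take expectations in (17), first over the noise and then over the signal. By (7), the risk is at most $C\eta$.

*Proof of (b).* We construct a cycle that violates (2) and place the signal on it.

By (12), there are unit vectors $p,w$ with $\|w\|_G^2=\alpha_0$ and $\|p\|_G^2+\|w\|_G^2<2\|p\|_V$. For $n=1$ we take $w=p$. Join them by distinct, equally spaced unit vectors $p_1=p,\dots,p_L=w$ on a great circle, with $L=1$ if $p=w$. Put $p_0=p_{L+1}=0$.

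The squared steps along the circle sum to $O(1/L)$. So we can fix $L$ and $s\in(0,1)$ with

$$
\sum_{j=0}^L\|p_{j+1}-p_j\|_G^2<2s\|p\|_V.
$$

Let $q_0=sVp/\|p\|_V$ and $q_j=Gp_j$ for $1\le j\le L$. Then $\|q_0\|_{V^{-1}}=s$. Because the polygon is closed and $Gp_0=0$,

$$
\sum_{j=0}^L\langle q_j,p_{j+1}-p_j\rangle=s\|p\|_V-\frac12\sum_{j=0}^L\|p_{j+1}-p_j\|_G^2>0.
$$

Choose $\delta>0$ such that the cyclic sum on the left stays positive when each $p_j$ moves by at most $\delta$ in the Euclidean norm and each $q_j$ moves by at most $\delta$ in $\|\cdot\|_{V^{-1}}$.

Let $t\ge1/\delta$. For every admissible $J$ there is an index $j\in\{0,\dots,L\}$ such that, for all $y$ and all corresponding minimizers $\hat x$,

$$
\|A^Ty-tq_j\|_{V^{-1}}\le1\quad\Longrightarrow\quad\|\hat x-tp_j\|>1.\tag{18}
$$

Otherwise we could choose a counterexample for each $j$, insert these into (2), divide by $t^2$, and contradict the choice of $\delta$.

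Fix $\beta\in(0,1-s)$ with $2\beta<\min_{0\le i<j\le L}\|p_i-p_j\|$. In particular, $\beta<\frac12$. Put $r_0=1-\beta$ and $r_j=\beta$ for $j\ge1$. Let $x^\dagger=tp_j$ with probability

$$
\pi_j=\pi_0\exp\big(-\tfrac12t^2(r_0^2-r_j^2)\big),\qquad0\le j\le L,
$$

where $\pi_0$ normalizes the sum. Then $\pi_0\to1$ as $t\to\infty$.

The balls $U(tp_j,tr_j)$ are pairwise disjoint. Consider the estimator that returns $tp_j$ if $x^\dagger+z$ lies in the $j$-th ball, and $0$ if it lies in none. It shows that

$$
\mathcal R_{\rm Bayes}(c\Sigma)\le4t^2\sum_{j=0}^L\pi_j\,\mathbb P(\|z\|\ge tr_j)\le\exp\big(-\tfrac12t^2r_0^2+o(t^2)\big).
$$

On the other hand, given $x^\dagger=tp_j$, the data with noise covariance $\Sigma$ satisfy $A^Ty\sim\mathcal N(tGp_j,V)$. For $j\ge1$, the hypothesis of (18) therefore has a fixed positive probability. For $j=0$, its probability is at least $C^{-1}\exp(-\frac12(st+1)^2)$. These bounds do not depend on $J$, so

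$$
\mathcal R_{\rm Reg}(\Sigma)\ge\exp\big(-\tfrac12t^2\max\{s^2,\ r_0^2-\beta^2\}-o(t^2)\big).
$$

Both entries of the maximum are smaller than $r_0^2$. Hence the ratio of the two risks tends to infinity. ∎

**Remark 5.4 (Operators with a kernel).** Theorem 5.3 holds for every $A\ne0$, if (1) allows any measurable selection of minimizers. Split $x=x_1+x_2$ with $x_1\perp\ker A$ and $x_2\in\ker A$, and restrict $G,V,T$ to $(\ker A)^\perp$. Part (b) is unchanged, because (2) involves only the components $x_1$.

For (a), construct the regularizer for $x_1^\dagger$ as above, and let $\varphi$ be its potential from Lemma 3.1(a). Put $\varphi_\tau=\varphi+\frac\tau2\|\cdot\|^2$ and $g(q)=\mathbb E(x_2^\dagger\mid A^Ty=q)$. For $\tau>0$, the conjugate $\varphi_\tau^*$ is differentiable, and $x_1\in\partial\varphi_\tau(q)$ is equivalent to $q=\nabla\varphi_\tau^*(x_1)$. So

$$
J(x)=\varphi_\tau^*(x_1)-\tfrac12\|Ax_1\|^2+\|x_2-g(\nabla\varphi_\tau^*(x_1))\|^2
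$$

is admissible. For almost every $q=A^Ty$ it yields $\hat x_1=\nabla\varphi(q)+\tau q$ and $\hat x_2=g(q)$. As $\tau\to0$, the risk of $\hat x_1$ tends to the risk bounded in (a).

For $\hat x_2$, note that $\lambda\|d\|_T^2\le\|d\|_G^2$. Thus (11) implies

$$
c_*\ge\frac{\|d\|_V^2\,\|d\|_T^2}{\|d\|_G^4}\qquad(d\neq0).\tag{19}
$$

By Cauchy–Schwarz, $\|Gd\|_{V^{-1}}^2\ge\|d\|_G^4/\|d\|_V^2\ge\|d\|_T^2/c$. Hence $G^{-1}VG^{-1}\preceq cT^{-1}$. The left side is the noise covariance of the statistic $G^{-1}A^Ty$. The right side is that of the sufficient statistic for noise $c\Sigma$. So the risk of $\hat x_2$ is at most the Bayes risk for $x_2^\dagger$ at noise covariance $c\Sigma$.

## 6 Discussion

The threshold depends on $A$ only through its range. It is unchanged when $\Sigma$ is multiplied by a scalar. So is the best constant in Theorem 5.3(a), since the signal distribution can be rescaled along with the noise. The bound is therefore uniform over all noise levels. For surjective operators the threshold has a closed form.

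**Corollary 6.1 (The threshold in terms of the condition number).** *For every $A\ne0$,*

$$
1\le c_*(A,\Sigma)\le\Gamma(\kappa):=
\begin{cases}
\dfrac{4\kappa^2}{(\kappa+1)^2},&1\le\kappa\le1+\sqrt2,\\[2ex]
\dfrac{(\kappa+1)^2}{2\kappa+1},&\kappa\ge1+\sqrt2.
\end{cases}
$$

*The upper bound is attained for every surjective $A$. The lower bound is attained exactly when $\Sigma A=\sigma^2A$ for some $\sigma>0$.*

*Proof.* By (19) and Cauchy–Schwarz, $c_*\ge1$. Equality forces every nonzero $v\in\operatorname{ran}A$ to be an eigenvector of $\Sigma$, so $\Sigma A=\sigma^2A$. The converse follows directly from (11).

Enlarging $\operatorname{ran}A$ can only decrease $\lambda$ and increase $c_*$. It thus suffices to treat $\operatorname{ran}A=\mathbb R^m$. Scale $\Sigma$ so that its extreme eigenvalues are $1$ and $\kappa$. Then $\lambda=1$.

Substitute $v=\Sigma^{1/2}u$ with $\|u\|=1$, and put $t=\langle u,\Sigma u\rangle\in[1,\kappa]$. From $(\Sigma-I)(\kappa I-\Sigma)\succeq0$ we get $\langle u,\Sigma^2u\rangle\le(\kappa+1)t-\kappa$. For each $t$, a combination of extreme eigenvectors gives equality. Hence

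$$
c_*=\max_{1\le t\le\kappa}\frac{4\big((\kappa+1)t-\kappa\big)}{(t+1)^2}.
$$

This function increases up to $t=(3\kappa+1)/(\kappa+1)$ and decreases afterwards. For $\kappa\ge1+\sqrt2$, that point lies in $[1,\kappa]$. Otherwise the maximum is at $t=\kappa$. Inserting these values gives $\Gamma(\kappa)$. ∎

Three consequences are worth recording.

- **Invertible operators.** Here [1, Theorem 6.1] gives no gap for Lavrentiev regularization. For variational methods, the same operators have the largest possible threshold.
- **Nearly white noise.** For Gaussian signals, an increase of the noise variance by the factor $K=1+O((\kappa-1)^2)$ accounts for the missing weight, by (5). Uniformly over all signals, a surjective operator requires at least $\Gamma(\kappa)=\kappa-O((\kappa-1)^2)$. The loss changes from second to first order. For $\kappa=1.1$, we have $K\approx1.002$ but $\Gamma(\kappa)\approx1.098$.
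- **The baseline is nearly optimal.** The factor $\kappa$ in Lemma 3.2 works with $C=1$ in every dimension. It is optimal to first order as $\kappa\to1$. Since $\Gamma(\kappa)>\kappa/2$, it cannot be halved for any surjective $A$, even if an arbitrary constant $C$ is allowed.

## 7 Conclusion

For the affine methods of [1], the optimal regularizers are described by (4), and the relative gaps fill a simplex determined by the Kantorovich constant. For Gaussian data, more flexible regularizers do not reduce these gaps. For arbitrary signals and Gaussian noise, the cost of an unweighted fidelity is the factor $c_*(A,\Sigma)$ in noise variance.

Two questions are not settled here. Theorem 5.3 does not decide the endpoint $c=c_*$ in general. Also, its constant depends on $A$, $\Sigma$ and $c$, and through them on the dimension. We do not know whether a dimension-free constant is possible for $\Gamma(\kappa)<c<\kappa$.
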